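\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\usepackage{algorithm,algorithmic}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\fM}{\mathfrak{M}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}
\title{A Black-box Reduction from Heavy-tailed and Contaminated Linear Regression to Gaussian Regression, for Arbitrary Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear regression over an arbitrary bounded class of coefficient vectors. The covariates have four moments and an unknown covariance, the noises are heavy-tailed, and an adversary replaces a fraction of the samples. We give a polynomial-time procedure that converts any statistical query algorithm for standard Gaussian data into an estimator for this setting. It needs no description of the class. Suppose that the given algorithm has sample size $n_0$. If it tolerates a constant rate of Huber contamination, the new estimator needs about $n_0$ samples for constant accuracy. If it works only on clean data, about $n_0^2$ samples suffice. Hence, in this model of computation, heavy tails cost almost nothing beyond the outliers, and the increase from $s$ to $s^2$ known in sparse regression is the worst that can happen for any structure.
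\end{abstract}

\section{Introduction}
Structure in the coefficient vector allows regression with far fewer samples than dimensions. For sparsity, this advantage is known to survive outliers in the covariates \cite{BDLS}, and also heavy tails. Sasai \cite{Sas} estimated an $s$-sparse vector from about $s^2\log d$ heavy-tailed and contaminated samples in three steps: pruning the covariates as in \cite{FWZ}, weighting the samples by a semidefinite program as in \cite{BDLS}, and minimizing a Huber loss as in \cite{PJL}. The assumptions were later weakened in \cite{SF,LN}; see \cite{DKLP} for sparse means. There is evidence that efficient methods cannot avoid $s^2$, even for Gaussian data \cite{DKS,BB,LN}.

These results show two things about sparsity. Outliers square the sample size, and heavy tails add nothing further. The proofs rest on entrywise bounds for the sample covariance, which are specific to the $\ell_1$ norm. In the present paper, we show that for \emph{every} structure, outliers at most square the sample size and heavy tails add almost nothing.

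Let $T$ be a subset of the Euclidean unit ball of $\R^d$ with $aT\subset T$ for $0\le a\le1$. Let $(x_i,y_i)_{i=1}^n$ be i.i.d.\ copies of $(x,y)$ such that, for some $K\ge1$,
\begin{align}\label{kurt}
\E\langle x,u\rangle^4\le K^4\|u\|_2^4\qquad\text{for all }u\in\R^d.
\end{align}
This holds if $x$ has finite kurtosis and $\|\E xx^\top\|_\op$ is bounded. An adversary inspects the sample and replaces $o$ of the pairs arbitrarily. We observe the result $(X_i,Y_i)_{i=1}^n$. For $\lambda_o\ge1$, let $\ell$ be the Huber loss, which equals $u^2/2$ for $|u|\le\lambda_o$ and $\lambda_o|u|-\lambda_o^2/2$ otherwise. The risk
\[
\mc R(\beta)=\E\{\ell(y-\langle x,\beta\rangle)-\ell(y)\}
\]
is finite without any assumption on $y$. We want to predict as well as the best member of $T$. In the linear model
\begin{align}\label{model}
y=\langle x,\beta^*\rangle+\xi,\qquad\beta^*\in T,
\end{align}
we also want to estimate $\beta^*$.

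A statistical query (SQ) algorithm \cite{Kea,FGRVX} sees the distribution only through expectations of bounded functions, each with the accuracy that $n_0$ samples would give. Our result is as follows. For the precise statements, see Definition \ref{d:sq} and Section \ref{sec:results}.

\begin{theorem}\label{t:intro}
Fix $\eta,\gamma\in(0,1)$ and $\varepsilon_0\in[0,1/2)$. Suppose that an SQ algorithm $\mc A$ with $q_0$ queries and sample size $n_0$ learns $T$ to accuracy $\eta$ from standard Gaussian data with Huber contamination rate $\varepsilon_0$. Put
\begin{align}\label{n1}
n_1=n_0\quad\text{if }\varepsilon_0>0,\qquad n_1=n_0^2\quad\text{if }\varepsilon_0=0.
\end{align}
Using $\mc A$ and its queries as black boxes, we can compute in time polynomial in $n,d,q_0$ an estimator $\hat\beta$ with the following property. For every distribution satisfying \eqref{kurt}, with probability at least $1-2\delta$,
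\begin{align}\label{intro}
\mc R(\hat\beta)-\inf_{\beta\in T}\mc R(\beta)\le C_1\left\{\eta+\sqrt{\frac on}+\left(\frac{C_2\,n_1n^\gamma\log^3(2ndq_0)+\log(1/\delta)}{n}\right)^{1/4}\right\}.
\end{align}
Here $C_1$ depends only on $K,\lambda_o$, and $C_2$ only on $\eta,\gamma,\varepsilon_0$. In the linear model of Assumption \ref{a:1}, $\|\hat\beta-\beta^*\|_2$ obeys the same bound, with $C_1$ depending also on the least eigenvalue of $\E xx^\top$.
\end{theorem}

The algorithm $\mc A$ may use any feature of the Gaussian law, including its known covariance and its higher moments. We never run it on the data. We run it on simulated noise and extract a list of subspaces from its queries. We then carry out the three steps of \cite{Sas} with these subspaces in place of the coordinates. The subspaces overlap and have very different dimensions, and the entrywise analysis of the semidefinite program then loses a polynomial factor. Our main technical result, Proposition \ref{p:key}, reduces this loss to $n^\gamma$ by a recursively strengthened program, using only four moments.

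The proof also identifies the required sample size by a geometric quantity of $T$, with a matching SQ lower bound (Remark \ref{r:char}). For $k$ active groups of size $g$ it is $\min(k^2g,d)$, whereas ignoring the groups gives $k^2g^2$. For low-rank $d_1\times d_2$ matrices it is $d_1d_2$, so that the rank gives no saving.

Several studies go beyond sparsity. Robust gradient methods \cite{PSBR,Sever} apply to general losses, but their guarantees need $n\gtrsim d$. Atomic norms are treated in \cite{ZLC}. Neykov \cite{Ney} obtains nearly minimax polynomial-time estimators on type-2 convex bodies over which quadratic forms can be approximately maximized; this excludes $\ell_1$ balls. Minimax rates for star-shaped classes, without computational constraints, are derived in \cite{LiN}. SQ mean estimation in symmetric and Schatten norms, without outliers, is studied in \cite{LNRW}. To the best of our knowledge, no earlier work gives a reduction of the above kind.

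We note the limits of the result. The input algorithm, and hence the lower bound, is restricted to the SQ model. Our bounds are sharp in their dependence on $T$ at fixed accuracy. We do not claim the best dependence on the accuracy, and $C_2$ is of order $\exp\{O(\varepsilon_0^{-2})\}$ for small $\varepsilon_0>0$. The bound on $\|\hat\beta-\beta^*\|_2$ depends on the condition number, as in \cite{Sas,LN}; see \cite{ABCS} on this point.

Section \ref{sec:method} contains the method and the results. Section \ref{sec:key} states the key propositions and derives the theorems from them. The remaining proofs are in Section \ref{sec:proofs}.

\section{Method}\label{sec:method}
We write $\|\cdot\|_\op$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Define
\[
T^\eta=\{b\in\R^d:\ \|b\|_2=1,\ \langle b,\beta\rangle\ge\eta\text{ for some }\beta\in T\}.
\]
We call $T$ \emph{solid} if $\beta\in T$ and $|\beta'_l|\le|\beta_l|$ for all $l$ imply $\beta'\in T$. Every class defined by a family of allowed supports is solid.

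\begin{definition}[Dictionary]
A dictionary is a list $\mc V=(V_1,\dots,V_q)$ of subspaces of $\R^d$, with dimensions $1\le m_1\le\dots\le m_q$ and orthogonal projections $P_1,\dots,P_q$. Put
\[
\|b\|_{\mc V}=\max_j m_j^{-1/4}\|P_jb\|_2 .
\]
We say that $\mc V$ detects a set $\mc B$ of unit vectors at level $D\ge1$ if $\|b\|_{\mc V}^2\ge1/D$ for all $b\in\mc B$. The flag of a matrix $U\succeq0$ is the list of the spans of its $k$ leading eigenvectors, $k=1,\dots,d$.
\end{definition}

\begin{definition}[Gaussian SQ algorithm]\label{d:sq}
An SQ algorithm with sample size $n_0$ adaptively chooses queries $f:\R^d\times\R\to[0,1]$. If $p=\E f$, it receives an arbitrary number within $\max\{1/n_0,\sqrt{p(1-p)/n_0}\}$ of $p$. Gaussian data with contamination rate $\varepsilon_0$ have the law $(1-\varepsilon_0)\mathsf G_{\beta^*}+\varepsilon_0\mathsf N$. Here $\mathsf N$ is arbitrary, and under $\mathsf G_{\beta^*}$ we have $y=\langle x,\beta^*\rangle+\xi$ with $(x,\xi)\sim N(0,I_{d+1})$. The algorithm
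\begin{itemize}
\item learns $T$ to accuracy $\eta$ if, for every unit vector $\beta^*$, its output $\check\beta$ satisfies $\|\check\beta-\beta^*\|_2^2\le\inf_{\beta\in T}\|\beta-\beta^*\|_2^2+\eta^2/2$;
\item estimates $T$ to accuracy $\eta$ if, for every $\beta^*\in T$, it satisfies $\|\check\beta-\beta^*\|_2\le\eta/4$.
\end{itemize}
In both cases this must hold with probability at least $2/3$, for every $\mathsf N$ and every valid way of answering.
\end{definition}

\begin{algorithm}[H]
\caption{ROBUST-STRUCTURED-ESTIMATION}
\begin{algorithmic}[1]
\REQUIRE $(X_i,Y_i)_{i=1}^n$, the algorithm $\mc A$, and tuning parameters $D,t,\varepsilon,\lambda_o$
\ENSURE $\hat\beta$
\STATE $\mc V\leftarrow$ EXTRACTION$(\mc A)$
\STATE $(\tilde Z_i)_{i=1}^n\leftarrow$ PRUNING$((X_i)_{i=1}^n,\mc V,D)$
\STATE $\hat w\leftarrow$ COMPUTE-WEIGHT$((\tilde Z_i)_{i=1}^n,t,\varepsilon)$
\STATE $\hat\beta\leftarrow$ WEIGHTED-HUBER-REGRESSION$((\tilde Z_i,Y_i)_{i=1}^n,\hat w,D,\lambda_o)$
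\end{algorithmic}
\end{algorithm}

Step 1 does not use the data. It can be skipped when a dictionary is known.

\subsection{EXTRACTION}\label{sec:ext}
Fix $r\in(0,1]$. Let $\varphi$ be the density of $N(0,1+r^2)$, and put $\mu=\int|y|\varphi(y)dy$ and $\kappa=r/(1+r^2)$. Under the reference law $\mathsf P_0$, the vector $x\sim N(0,I_d)$ is independent of $y$, and $y$ has density $(1-\varepsilon_0+\varepsilon_0|y|/\mu)\varphi(y)$. We write $\E_0$ for its expectation. For a query $f$ and $g\sim N(0,I_d)$, define
\[
\bar f(x,y)=\E_gf\Big(\tfrac{\sqrt3}2x+\tfrac12g,\,y\Big),\qquad W_f=\E_0\nabla_x\bar f\,\nabla_x\bar f^\top,\qquad u_f=\kappa\,\E_0\,yxf(x,y).
\]
Integration by parts gives $\nabla_x\bar f=\sqrt3\,\E_g\,gf(\frac{\sqrt3}2x+\frac12g,y)$. Using two independent copies of $g$ for $W_f$, all these quantities are means of variables that we can sample and whose entries have bounded variance. Hence polynomially many evaluations of $f$ give, with probability at least $1-1/(6q_0)$, estimates such that
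\begin{align}\label{mc}
|\hat p_f-\E_0f|\le\frac1{2n_0},\qquad\|\hat u_f-u_f\|_2\le\frac1{8n_0},\qquad W_f\preceq\hat W_f\preceq W_f+\frac{2}{dn_0}I_d.
\end{align}

\begin{algorithm}[H]
\caption{EXTRACTION}
\begin{algorithmic}
\FOR{$\lceil d\log_2(3\sqrt D)+\log_2(1/\delta)\rceil$ independent rounds}
\STATE Run $\mc A$, answering each query $f$ by $\hat p_f$.
\STATE For each query $f$, add to $\mc V$ the flag of $\hat W_f$ and the line spanned by $\hat u_f$.
\STATE Add to $\mc V$ the line spanned by the output of $\mc A$. (Zero vectors are ignored.)
\ENDFOR
\end{algorithmic}
\end{algorithm}

Running an SQ algorithm against a fixed law in order to collect its queries is a classical device \cite{BF}. Gradient outer products of smoothed functions are used to find relevant subspaces in, for example, \cite{DKKTZ}.

\subsection{PRUNING}
We first discard the subspaces with $m_j>D^2$. They cannot contribute to detection at level $D$. Let $\Phi_j\in\R^{d\times m_j}$ be $m_j^{-1/4}$ times an orthonormal basis of $V_j$, and let $\Phi=(\Phi_1,\dots,\Phi_q)\in\R^{d\times N}$. Vectors in $\R^N$ and $N\times N$ matrices are divided into the corresponding blocks. We write $\|\theta\|_{2,1}=\sum_j\|\theta_j\|_2$, as in the latent group lasso \cite{JOV}. PRUNING returns the vectors $\tilde Z_i\in\R^N$ with blocks
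\[
\tilde Z_{ij}=\Phi_j^\top X_i\cdot\mathbf 1\{\|\Phi_j^\top X_i\|_2\le n^{1/4}\}.
\]
We write $\tilde z_i$ and $\tilde z$ for the same transform of $x_i$ and $x$.

\subsection{COMPUTE-WEIGHT}
Fix an integer $t\ge1$ and put
\begin{align}\label{L}
\Lambda=(t+3)\log(16nq),\qquad L=44K^2\Lambda\,n^{2^{-t-1}},\qquad\bar m=n/L^2.
\end{align}
If $\bar m<D^2$, or if no subspace is left, we output $\hat\beta=0$. Otherwise $m_q\le\bar m$. Let $E_j\in\R^{m_j\times N}$ select the $j$-th block. Define
\[
\fM_0=\Big\{M\in\R^{N\times N}:\ M\succeq0,\ \sum_{j,k}\|M_{jk}\|_*\le1,\ \Tr(\Phi M\Phi^\top)\le\bar m^{-1/2}\Big\}.
\]
Recursively, let $\fM_{l+1}$ be the set of $M\in\fM_0$ for which there are numbers $\alpha_j\ge0$ with $\sum_j\alpha_j\le1$, and matrices $A_j,B_j$, such that
\begin{align}\label{lift}
\Tr A_j\le\alpha_j,\qquad B_j\in\alpha_j\fM_l,\qquad\begin{pmatrix}A_j&E_jM\\ME_j^\top&B_j\end{pmatrix}\succeq0\qquad(j=1,\dots,q).
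\end{align}
For the coordinate axes, $\fM_0$ is the usual relaxation of sparse PCA. The recursion is in the spirit of the lift-and-project method \cite{LS}. Write $[S]_l=\max_{M\in\fM_l}|\langle S,M\rangle|$. COMPUTE-WEIGHT returns a solution $\hat w$ of
\begin{align}\label{cw}
\min\Big\{\Big[\frac1n\sum_{i=1}^nw_i\tilde Z_i\tilde Z_i^\top\Big]_t:\ w\in[0,1]^n,\ \sum_{i=1}^nw_i\ge(1-\varepsilon)n\Big\}.
\end{align}
This is a semidefinite program of size $(qn)^{O(t)}$. We treat convex programs as solved exactly; an additive error $1/n$ changes only the constants below.

If $\|\theta\|_{2,1}\le1$ and $\|\Phi\theta\|_2\le\bar m^{-1/4}$, then $\theta\theta^\top\in\fM_l$ for every $l$. This follows by induction with $\alpha_j=\|\theta_j\|_2$, $A_j=\theta_j\theta_j^\top/\alpha_j$ (zero if $\alpha_j=0$) and $B_j=\alpha_j\theta\theta^\top$. By scaling, for all $\theta$ and $S$,
\begin{align}\label{rank1}
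\theta^\top S\theta\le\bar m^{1/2}[S]_t\,\max\{\|\Phi\theta\|_2,\ \bar m^{-1/4}\|\theta\|_{2,1}\}^2 .
\end{align}

\subsection{WEIGHTED-HUBER-REGRESSION}
Let $\Theta=\{\theta:\|\theta\|_{2,1}\le\sqrt D,\ \|\Phi\theta\|_2\le2\}$. We return $\hat\beta=\Phi\hat\theta$, where $\hat\theta$ minimizes
\[
\hat{\mc R}(\theta)=\frac1n\sum_{i=1}^n\hat w_i\,\ell(Y_i-\langle\tilde Z_i,\theta\rangle)\quad\text{over }\Theta.
\]
The vector $\hat\beta$ need not belong to $T$.

\subsection{Results}\label{sec:results}
The following assumption is needed only for the estimation of $\beta^*$. Its conditions on the noise are those of \cite{Sas}.

\begin{assumption}\label{a:1}
Model \eqref{model} holds with $\E|\xi|\le\sigma$, $\E\,\ell'(\xi)x=0$ and $\E xx^\top\succeq\lambda_\Sigma^2I_d$, and $\lambda_o\ge8K^4(\sigma+3K)/\lambda_\Sigma^4$.
\end{assumption}

The condition $\E\,\ell'(\xi)x=0$ holds, for instance, when $x$ is centered and independent of $\xi$.

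\begin{theorem}\label{t:ext}
Let $n_1$ be as in \eqref{n1} and $D=C_0\{\eta^{-2}+\sqrt{n_1\log(ed)}\}$, where $C_0$ is a sufficiently large constant depending only on $\varepsilon_0$.
\begin{itemize}
\item[(i)] Suppose that $\mc A$ learns $T$ to accuracy $\eta$, and take $r=1$. With probability at least $1-\delta$, the output of EXTRACTION detects $T^\eta$ at level $D$.
\item[(ii)] Suppose that $T$ is solid and $\mc A$ estimates $T$ to accuracy $\eta$, and take $r=\eta/2$. Enlarge the output $(V_1,\dots,V_q)$ by the coordinate axes and by the flags of the diagonal parts of $P_1,\dots,P_q$. With probability at least $1-\delta$, the result detects $T^\eta$ at level $C\eta^{-2}D\log(2qd)$, where $C$ is a numerical constant.
\end{itemize}
\end{theorem}

\begin{theorem}\label{t:est}
Suppose that \eqref{kurt} holds and that $\mc V$ detects $T^\eta$ at level $D$. Run steps 2--4 with $\varepsilon=o/n+\sqrt{\log(2/\delta)/n}$. With probability at least $1-\delta$,
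\begin{align}\label{main}
\mc R(\hat\beta)-\inf_{\beta\in T}\mc R(\beta)\le C\left\{\eta+\sqrt{\frac on}+\left(\frac{L^2D^2+\log(1/\delta)}n\right)^{1/4}\right\},
\end{align}
where $C$ depends only on $K$ and $\lambda_o$. Under Assumption \ref{a:1}, $\|\hat\beta-\beta^*\|_2$ obeys the same bound, with $C$ depending also on $\lambda_\Sigma$.
\end{theorem}

An upper bound on $o$ may be used in place of $o$. With $t=\lceil\log_2\log_2n\rceil$, the factor $L$ is polylogarithmic and the running time is $(qnd)^{O(\log\log n)}$.

\begin{remark}[The sample size of a structure]\label{r:char}
Let $D_q(T,\eta)$ be the infimum of the levels at which at most $q$ subspaces can detect $T^\eta$. Fix $\eta$ and $\varepsilon_0>0$. By Theorem \ref{t:ext}, every SQ algorithm that learns $T$ to accuracy $\eta$ has
\[
n_0\gtrsim D_q(T,\eta)^2/\log(ed)\qquad\text{for some }q=O(q_0d^2\log(2n_0d)).
\]
For solid $T$, the same holds for estimation, up to logarithms and a factor $d$ in $q$. Conversely, given the dictionary, Theorem \ref{t:est} attains the error $O(\eta+\sqrt{o/n})$ in time polynomial in $q,n,d$ from $D_q(T,\eta)^{2+\gamma}\mathrm{polylog}(q)$ samples, for any fixed $\gamma>0$. The two statements concern the same task: under $\mathsf G_{\beta^*}$, the risk is a function of $\|\beta-\beta^*\|_2^2$ whose derivative is bounded away from $0$ and $\infty$ on $[0,9]$. The normalization in $\|b\|_{\mc V}$ is that of chi-square tests. Quadratic relations between testing and estimation appear, without outliers or computational constraints, in \cite{JP}.
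\end{remark}

\begin{proposition}\label{p:ex}
Let $q\ge d$. Up to factors depending only on $\eta$ and powers of $\log(eq)$:
\begin{itemize}
\item[(i)] $D_q^2=\min(k^2g,d)$ if $T$ consists of the vectors in the unit ball supported on $k$ of $d/g$ disjoint groups of size $g$;
\item[(ii)] $D_q^2=d_1d_2$ if $T$ consists of the $d_1\times d_2$ matrices of Frobenius norm at most one and rank at most $k$, for any $k\ge1$.
\end{itemize}
\end{proposition}

\begin{remark}[The square is necessary]
For $s$-sparse vectors and $\varepsilon_0=0$, the sample size $n_0=O(s/\eta^4)$ suffices. Indeed, the queries $\mathbf 1\{yx_l>0\}$ determine each $\beta^*_l$ up to $O(n_0^{-1/2})$, and we may project the result onto $T$. For $\varepsilon_0>0$ and $d\ge s^2$, Proposition \ref{p:ex}(i) with $g=1$ recovers the lower bound of order $s^2$. So the exponent in \eqref{n1} cannot be lowered without beating SQ algorithms.
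\end{remark}

\section{Key propositions}\label{sec:key}
The propositions of this section are proved in Section \ref{sec:proofs}. The first three concern dictionaries.

\begin{proposition}\label{p:query}
For every unit vector $b$ there is a law $\mathsf P_b=(1-\varepsilon_0)\mathsf G_{rb}+\varepsilon_0\mathsf N_b$ with the following property. Let $f$ be a query satisfying \eqref{mc}, and let $\mc V$ contain the flag of $\hat W_f$ and the line spanned by $\hat u_f$. If $\hat p_f$ is not a valid answer to $f$ under $\mathsf P_b$, then
\[
\|b\|_{\mc V}^{-2}\le C(\varepsilon_0)\sqrt{n_1\log(ed)}.
\]
\end{proposition}

\begin{proposition}\label{p:solid}
Let $T$ be solid, and let $\mc V$ detect $\{b:\|b\|_2=1,\ \eta b/2\in T\}$ at level $D$. Then the enlarged dictionary of Theorem \ref{t:ext}(ii) detects $T^\eta$ at level $C\eta^{-2}D\log(2qd)$.
\end{proposition}

\begin{proposition}\label{p:approx}
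If $\mc V$ detects $T^\eta$ at level $D$, then for every $\beta\in T$ there is $\theta^\circ\in\Theta$ with $\|\Phi\theta^\circ-\beta\|_2\le\eta$.
\end{proposition}

The next three concern the uncontaminated data. They assume \eqref{kurt} and $m_q\le D^2\le\bar m$. Put
\[
\rho=\frac{D}{\sqrt{\bar m}}=\frac{LD}{\sqrt n}\le1,\qquad\tilde{\mc R}_n(\theta)=\frac1n\sum_{i=1}^n\{\ell(y_i-\langle\tilde z_i,\theta\rangle)-\ell(y_i)\}.
\]

\begin{proposition}\label{p:key}
With probability at least $3/4$,
\begin{align}\label{G1}
\Big[\frac1n\sum_{i=1}^n\tilde z_i\tilde z_i^\top\Big]_t\le12K^4\,\bar m^{-1/2}.
\end{align}
\end{proposition}

\begin{proposition}\label{p:unif}
With probability at least $3/4$,
\begin{align}\label{G2}
\sup_{\theta\in\Theta}|\tilde{\mc R}_n(\theta)-\mc R(\Phi\theta)|\le C(K,\lambda_o)\rho.
\end{align}
\end{proposition}

\begin{proposition}\label{p:curv}
Under Assumption \ref{a:1}, for $\|v\|_2\le3$,
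\[
\lambda_\Sigma^2\|v\|_2^2/4\le\mc R(\beta^*+v)-\mc R(\beta^*)\le K^2\|v\|_2^2/2 .
\]
\end{proposition}

\subsection{Proof of Theorem \ref{t:ext}}
Let $\mc B=T^\eta$ in case (i), and $\mc B=\{b:\|b\|_2=1,\ rb\in T\}$ in case (ii). Fix $b\in\mc B$.

We first show that a correct output $\check\beta$ for $\beta^*=rb$ detects $b$. In case (i), choose $\beta\in T$ with $\langle b,\beta\rangle\ge\eta$. Then $\eta\beta\in T$ and $\|b-\eta\beta\|_2^2\le1-\eta^2$, so that $\|b-\check\beta\|_2^2\le1-\eta^2/2$. In case (ii), $\|b-\check\beta/r\|_2\le1/2$. In both cases, the projection of $b$ onto the line spanned by $\check\beta$ has squared norm at least $\eta^2/2$.

Consider one round of EXTRACTION. Couple it with a run of $\mc A$ on $\mathsf P_b$ in which the answer is $\hat p_f$ when this is valid, and the exact expectation otherwise. The two runs coincide until some $\hat p_f$ is invalid. With probability at least $2/3-1/6$, the run on $\mathsf P_b$ is correct and \eqref{mc} holds for all queries of the round. On this event, either the output of the round is correct, or Proposition \ref{p:query} applies to one of its queries. Either way $\|b\|_{\mc V}^2\ge4/D$, if $C_0$ is large enough.

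Take a $D^{-1/2}$-net of $\mc B$, contained in $\mc B$, with at most $(3\sqrt D)^d$ points. Each point fails in a round with probability at most $1/2$. By the union bound, with probability at least $1-\delta$, the final dictionary has $\|b\|_{\mc V}\ge2D^{-1/2}$ on the whole net. The seminorm $\|\cdot\|_{\mc V}$ is at most $\|\cdot\|_2$, so $\mc V$ detects $\mc B$ at level $D$. This proves (i), and (ii) follows from Proposition \ref{p:solid}.\qed

\subsection{Proof of Theorem \ref{t:est}}
The risk is $\lambda_oK$-Lipschitz. Hence the claims are trivial if $\bar m<D^2$ or $\varepsilon\ge1$. They are also trivial if no subspace is left, because then $T^\eta$ is empty and $\|\beta\|_2<\eta$ on $T$. We exclude these cases.

Let $\mc G$ be the set of samples of size $n$ that satisfy \eqref{G1} and \eqref{G2}. It has probability at least $1/2$. Apply the bounded differences inequality \cite[Theorem 6.2]{BLM} to the Hamming distance from the uncontaminated sample to $\mc G$. The lower tail shows that its mean is at most $\sqrt{n(\log2)/2}$. The upper tail then shows that it is at most $\sqrt{n\log(2/\delta)}$ with probability at least $1-\delta$. On this event, the observed data agree with some sample in $\mc G$ outside a set $\mc O$ of at most $\varepsilon n$ indices. The rest of the proof is deterministic, and $(x_i,y_i)_{i=1}^n$ denotes this sample.

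The indicator of the complement of $\mc O$ is feasible in \eqref{cw}. Since the members of $\fM_t$ are positive semidefinite, \eqref{G1} also bounds the optimal value. Fix $\beta\in T$, take $\theta^\circ$ from Proposition \ref{p:approx}, and put $\Delta=\hat\theta-\theta^\circ$. We have $\bar m^{-1/4}\|\Delta\|_{2,1}\le2\sqrt\rho$. By \eqref{rank1},
\begin{align}\label{second}
\max\Big\{\frac1n\sum_i\hat w_i\langle\tilde Z_i,\Delta\rangle^2,\ \frac1n\sum_i\langle\tilde z_i,\Delta\rangle^2\Big\}\le12K^4(\|\Phi\Delta\|_2+2\sqrt\rho)^2 .
\end{align}
Let $w_i'=1-\hat w_i\mathbf 1\{i\notin\mc O\}\in[0,1]$, so that $\sum_iw_i'\le2\varepsilon n$. Since $\hat{\mc R}(\hat\theta)\le\hat{\mc R}(\theta^\circ)$ and $\ell$ is $\lambda_o$-Lipschitz,
\[
\tilde{\mc R}_n(\hat\theta)-\tilde{\mc R}_n(\theta^\circ)\le\frac{\lambda_o}n\sum_{i\in\mc O}\hat w_i|\langle\tilde Z_i,\Delta\rangle|+\frac{\lambda_o}n\sum_{i=1}^nw_i'|\langle\tilde z_i,\Delta\rangle| .
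\]
The Cauchy--Schwarz inequality, \eqref{second} and \eqref{G2} give
\begin{align}\label{basic}
\mc R(\hat\beta)-\mc R(\Phi\theta^\circ)\le C\sqrt\varepsilon\,(\|\hat\beta-\Phi\theta^\circ\|_2+\sqrt\rho)+C\rho.
\end{align}
We have $\|\hat\beta-\Phi\theta^\circ\|_2\le4$ and $\mc R(\Phi\theta^\circ)\le\mc R(\beta)+\lambda_oK\eta$. Thus $\mc R(\hat\beta)-\mc R(\beta)\le C(\eta+\sqrt\varepsilon+\sqrt\rho)$, which gives \eqref{main}.

Under Assumption \ref{a:1}, take $\beta=\beta^*$ and $v=\hat\beta-\beta^*$, so that $\|v\|_2\le3$. Proposition \ref{p:curv} and \eqref{basic} yield
\[
\lambda_\Sigma^2\|v\|_2^2/4\le K^2\eta^2/2+C\sqrt\varepsilon\,(\|v\|_2+\eta+\sqrt\rho)+C\rho .
\]
Hence $\|v\|_2\le C(\eta+\sqrt\varepsilon+\sqrt\rho)$.\qed

\subsection{Proof of Theorem \ref{t:intro}}
We may assume $n_0\le n$ and $\log(1/\delta)\le n$, since otherwise $\hat\beta=0$ satisfies \eqref{intro}. Then Theorem \ref{t:ext}(i) gives a dictionary of size polynomial in $n,d,q_0$, at a level $D$ with $D^2\le C(\eta,\varepsilon_0)n_1\log(ed)$. Apply Theorem \ref{t:est} with $t=\lceil\log_2(1/\gamma)\rceil$, for which $L^2\le(44K^2\Lambda)^2n^\gamma$.\qed

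\section{Proofs}\label{sec:proofs}

\subsection{Preliminary bounds}
\emph{Flags.} Let $U\succeq0$ have eigenvalues $\nu_1\ge\dots\ge\nu_d\ge\nu_{d+1}=0$, and let $\mc V$ contain its flag. Summation by parts and $\sqrt k-\sqrt{k-1}\le k^{-1/2}$ give
\begin{align}\label{flag}
b^\top Ub\le\|b\|_{\mc V}^2\sum_k(\nu_k-\nu_{k+1})\sqrt k\le\|b\|_{\mc V}^2\sum_k\frac{\nu_k}{\sqrt k}\le\|b\|_{\mc V}^2\,\|U\|_F\sqrt{\log(ed)}.
\end{align}

\emph{Pruning.} Put $z=\Phi^\top x$ and $e=z-\tilde z$. For a unit vector $u$, \eqref{kurt} gives $\|\langle z_j,u\rangle\|_{L_4}\le Km_j^{-1/4}$. Therefore $\E\|z_j\|_2^4\le K^4m_j$ and $\Prob(e_j\ne0)\le K^4m_j/n$. By H\"older's inequality,
\begin{align}\label{bias}
\|\langle e_j,u\rangle\|_{L_2}\le K^2n^{-1/4},\qquad\|\langle e_j,u\rangle\|_{L_{4/3}}\le K^3m_j^{1/4}n^{-1/2}.
\end{align}

\emph{Matrix Bernstein inequality} \cite[Theorem 1.6]{Tro}. Let $H_i$ be independent centered $d_1\times d_2$ matrices with $\|H_i\|_\op\le B$. Let $v^2$ bound both $\|\sum_i\E H_iH_i^\top\|_\op$ and $\|\sum_i\E H_i^\top H_i\|_\op$. Then, for $u\ge1$,
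\begin{align}\label{bern}
\Prob\Big\{\Big\|\sum_iH_i\Big\|_\op>2u(v+B)\Big\}\le(d_1+d_2)\exp(-u).
\end{align}

\subsection{Proof of Proposition \ref{p:key}}
The proof is an induction on the level of the relaxation. Each level replaces the loss by its square root.

\subsubsection{Deterministic facts}
For a matrix $G$ with $N$ columns, put $\|G\|_{(l)}=[G^\top G]_l^{1/2}$, and let $G_k=GE_k^\top$ be its $k$-th block of columns. The nuclear norm constraint in $\fM_0$ gives
\begin{align}\label{base}
\|G\|_{(0)}\le\max_k\|G_k\|_\op .
\end{align}
Let $\Pi_j$ be the projection of $\R^N$ onto the first $j$ blocks, $0\le j\le q$. For symmetric $M$ and any $S$,
\[
\langle S,M\rangle=\sum_k\langle E_kS\Pi_k,E_kM\rangle+\sum_k\langle E_kS^\top\Pi_{k-1},E_kM\rangle .
\]
Let $M\in\fM_{l+1}$, and let $(g,g')$ be a centered Gaussian vector whose covariance is the $k$-th matrix in \eqref{lift}. For $G\in\R^{m_k\times N}$,
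\[
|\langle G,E_kM\rangle|=|\E\,g^\top Gg'|\le(\Tr A_k)^{1/2}\langle G^\top G,B_k\rangle^{1/2}\le\alpha_k\|G\|_{(l)}.
\]
Summing over $k$, we obtain
\begin{align}\label{rec}
[S]_{l+1}\le\max_k\|E_kS\Pi_k\|_{(l)}+\max_k\|E_kS^\top\Pi_{k-1}\|_{(l)}.
\end{align}

Put $m_0=1$ and $m_{q+1}=\bar m$. Call $\Pi_j$ an \emph{$m$-cut} if $m_j\le m\le m_{j+1}$. Both $\Pi_k$ and $\Pi_{k-1}$ are $m_k$-cuts. Let $\Pi=\Pi_j$ be an $m$-cut and $M\in\fM_0$. Since $\|\Phi_k\|_\op\le m^{-1/4}$ for $k>j$,
\[
\|\Phi(I-\Pi)M^{1/2}\|_F^2=\sum_{k,k'>j}\Tr(\Phi_kM_{kk'}\Phi_{k'}^\top)\le m^{-1/2}.
\]
Also $\|\Phi M^{1/2}\|_F^2\le\bar m^{-1/2}\le m^{-1/2}$. By the triangle inequality,
\begin{align}\label{cut}
\Tr(\Phi\Pi M\Pi\Phi^\top)\le4m^{-1/2}.
\end{align}

\subsubsection{The induction hypothesis}
Call a random vector $a\in\R^m$, defined jointly with $x$, \emph{admissible} if
\[
\|a\|_2\le n^{1/4}\ \text{ almost surely},\qquad\|\langle a,u\rangle\|_{L_4}\le Km^{-1/4}\|u\|_2\ \text{ for all }u.
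\]
Then $\E\|a\|_2^4\le K^4m$. Each block $\tilde z_k$ is admissible. Define
\[
\Gamma=4K^2\Lambda,\qquad L_l=11\,\Gamma\,n^{2^{-l-2}},\qquad p_l=(16nq)^{l+2}\exp(-\Lambda),
\]
so that $L=L_{t-1}$. We prove the following statement for all $l\ge0$.

\medskip\noindent
$(\mathrm H_l)$ \emph{Let $a\in\R^m$ be admissible and $\Pi$ an $m$-cut. Let $(a_i,x_i)_{i\in I}$, $|I|\le n$, be i.i.d.\ copies of $(a,x)$, and let $\zeta_i$ be independent Rademacher variables. Then}
\begin{align}\label{G}
G=n^{-1/2}\sum_{i\in I}\zeta_ia_i(\Pi\tilde z_i)^\top
\end{align}
\emph{satisfies $\|G\|_{(l)}\le L_l$ with probability at least $1-p_l$.}
\medskip

Let $k$ be a block retained by $\Pi$, so that $m_k\le m$. The summands of $G_k$ have norm at most one. By the Cauchy--Schwarz inequality, for unit vectors $u,u'$,
\[
\E\|\tilde z_k\|_2^2\langle a,u\rangle^2\le K^4\sqrt{m_k/m}\le K^4,\qquad\E\|a\|_2^2\langle\tilde z_k,u'\rangle^2\le K^4\sqrt{m/m_k}.
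\]
Apply \eqref{bern} to $G_k$, and to $G_k^\top w$ for a fixed $w\in\R^m$. The second application needs only the first variance bound. Each of the inequalities
\begin{align}
\|G_k\|_\op&\le\Gamma(m/m_k)^{1/4},\label{B1}\\
\|G_k^\top w\|_2&\le\Gamma\|w\|_2\label{B2}
\end{align}
fails with probability at most $2n\exp(-\Lambda)$. Now \eqref{base} and \eqref{B1} prove $(\mathrm H_0)$.

\subsubsection{Weighted second moments}
Assume $(\mathrm H_l)$. Let $\omega\in[0,1]$ be a random variable defined jointly with $x$, and let $\Pi$ be any of the $\Pi_j$. For i.i.d.\ copies indexed by $I$, $|I|\le n$, put
\[
Q=n^{-1/2}\sum_{i\in I}\omega_i\,\Pi\tilde z_i\tilde z_i^\top\Pi,\qquad\tau=\sup_{M\in\fM_0}\E\langle Q,M\rangle .
\]
We claim that
\begin{align}
&\Prob\{[Q]_{l+1}>2\tau+4L_l\}\le8qp_l,\label{Q}\\
&\tau\le2K^2\sqrt n\,\|\omega\|_{L_2}\sup_{M\in\fM_0}\Tr(\Phi\Pi M\Pi\Phi^\top)+2K^4.\label{tau}
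\end{align}

Let $Q'$ be an independent copy of $Q$. For each $M\in\fM_{l+1}$, the variable $\langle Q',M\rangle$ is nonnegative, so it is at most $2\tau$ with probability at least $1/2$. Apply this to the maximizer for $Q$ and symmetrize:
\[
\Prob\{[Q]_{l+1}>2\tau+4L_l\}\le2\,\Prob\{[Q-Q']_{l+1}>4L_l\}\le4\,\Prob\{[S]_{l+1}>2L_l\},
\]
where $S=n^{-1/2}\sum_i\zeta_i\omega_i\Pi\tilde z_i\tilde z_i^\top\Pi$. Each matrix on the right-hand side of \eqref{rec} is either zero or of the form \eqref{G}, with the admissible vector $\omega\tilde z_k$ and an $m_k$-cut. The union bound over these $2q$ matrices gives \eqref{Q}.

For \eqref{tau}, write $M'=\Pi M\Pi$ and use $\tilde z^\top M'\tilde z\le2z^\top M'z+2e^\top M'e$. Diagonalizing $\Phi M'\Phi^\top$ and using \eqref{kurt}, we get $\|z^\top M'z\|_{L_2}\le K^2\Tr(\Phi M'\Phi^\top)$. By \eqref{bias},
\[
\E\,e^\top M'e\le\max_{k,k'}\|\E\,e_ke_{k'}^\top\|_\op\le K^4n^{-1/2}.
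\]
These two bounds give \eqref{tau}.

\subsubsection{The induction step}
Assume $(\mathrm H_l)$ and let $G$ be as in \eqref{G}. For $J\subset I$, let $G^J$ be the part of the sum with $i\in J$. We use a finite version of the standard decoupling by random partitions.

Label the elements of $I$ by distinct nonzero vectors in a space $\mathbb F_2^h$ with $2^h\le2n$. To each linear functional on this space, associate the set $J$ of indices at which it equals one. Every ordered pair $i\ne i'$ has $i\in J$ and $i'\notin J$ for exactly a quarter of the functionals. Hence
\begin{align}\label{dec}
G^\top G=\frac1n\sum_{i\in I}\|a_i\|_2^2\,\Pi\tilde z_i\tilde z_i^\top\Pi+\frac4{2^h}\sum_J(G^J)^\top G^{I\setminus J}.
\end{align}

The first term is $Q$ with $\omega=\|a\|_2^2/\sqrt n$, for which $\|\omega\|_{L_2}\le K^2\sqrt{m/n}$. By \eqref{cut} and \eqref{tau}, $\tau\le10K^4$. Thus $[Q]_{l+1}\le20K^4+4L_l$ except with probability $8qp_l$.

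For the second term, fix $J$ and write $G'=G^J$ and $S=G'^\top G^{I\setminus J}$. If $\Pi$ does not retain the block $k$, then $E_kS=E_kS^\top=0$. Otherwise,
\[
E_kS\Pi_k=n^{-1/2}\sum_{i\in I\setminus J}\zeta_i\,(G_k'^\top a_i)(\Pi_k\tilde z_i)^\top .
\]
The matrix $G'$ is independent of the variables indexed by $I\setminus J$. Condition on $G'$, and suppose that $G'_k$ satisfies \eqref{B1}. Then
\[
a'=\Gamma^{-1}G_k'^\top a\cdot\mathbf 1\{\|G_k'^\top a\|_2\le\Gamma n^{1/4}\}\in\R^{m_k}
\]
is admissible, because for a unit vector $u$,
\[
\|\langle a',u\rangle\|_{L_4}\le\Gamma^{-1}Km^{-1/4}\|G_k'u\|_2\le Km_k^{-1/4}.
\]
So $(\mathrm H_l)$ applies to $a'$ and $\Pi_k$. On the other hand, condition on $a_i$ and apply \eqref{B2} to $G'$ with $w=a_i$. This shows that the indicator equals one for all $i\in I\setminus J$, except with probability $2n^2\exp(-\Lambda)$. Consequently
\[
\|E_kS\Pi_k\|_{(l)}\le\Gamma L_l\quad\text{except with probability }p_l+4n^2\exp(-\Lambda)\le2p_l .
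\]
Exchanging $J$ and $I\setminus J$ gives the same bound for $E_kS^\top\Pi_{k-1}$. By \eqref{rec} and the union bound, $[S]_{l+1}\le2\Gamma L_l$ for all $J$, except with probability $8nqp_l$.

Insert both bounds into \eqref{dec} and use $L_l\ge\Gamma\ge4K^2$. Except with probability $16nqp_l=p_{l+1}$,
\[
\|G\|_{(l+1)}^2\le20K^4+4L_l+8\Gamma L_l\le11\,\Gamma L_l=L_{l+1}^2 .
\]
This proves $(\mathrm H_{l+1})$.

\subsubsection{Conclusion}
Apply \eqref{Q} with $l=t-1$, $\omega=1$, $\Pi=\Pi_q$ and $I=\{1,\dots,n\}$. By \eqref{tau}, $\tau\le2K^2\sqrt{n/\bar m}+2K^4\le4K^4L$. Hence $[Q]_t\le12K^4L$ except with probability $8qp_{t-1}\le1/4$. Dividing by $\sqrt n$ gives \eqref{G1}.\qed

\subsection{Proof of Proposition \ref{p:query}}
\subsubsection{The contaminated law}
Following the approach of \cite{DKS,DKoS}, we choose the outliers so that they cancel the conditional mean of $x$ given $y$. Under $\mathsf G_{rb}$, $y$ has density $\varphi$ and $\E(\langle x,b\rangle\mid y)=\kappa y$. If $\varepsilon_0>0$, define $\mathsf N_b$ by letting $y$ have density $|y|\varphi(y)/\mu$ and
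\[
x\mid y\sim N(-\alpha\,\mathrm{sgn}(y)\,b,\ I_d),\qquad\alpha=(1-\varepsilon_0)\kappa\mu/\varepsilon_0\le1/\varepsilon_0 .
\]
The law of $y$ is the same under $\mathsf P_b$ and $\mathsf P_0$. Under both, the component of $x$ orthogonal to $b$ is standard Gaussian and independent of $(\langle x,b\rangle,y)$. Let $h_k$ be the orthonormal Hermite polynomials. Then
\[
\frac{d\mathsf P_b}{d\mathsf P_0}=1+\sum_{k\ge1}c_k(y)h_k(\langle x,b\rangle),\qquad c_k(y)=\E_b\{h_k(\langle x,b\rangle)\mid y\}.
\]
Under $\mathsf G_{rb}$, the squared correlation of $\langle x,b\rangle$ and $y$ is at most $1/2$. So, by Mehler's formula, the conditional mean of $h_k$ has second moment at most $2^{-k}$. Under $\mathsf N_b$, this conditional mean is $\pm\alpha^k/\sqrt{k!}$. Jensen's inequality gives $\E_0c_k^2\le2^{-k}+\varepsilon_0\alpha^{2k}/k!$, where the last term is absent if $\varepsilon_0=0$. Hence the expansion converges in $L_2(\mathsf P_0)$, and
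\[
\chi^2:=\sum_{k\ge2}(4/3)^k\,\E_0c_k^2
\]
is at most $2$ if $\varepsilon_0=0$, and at most $2+\exp(2/\varepsilon_0^2)$ otherwise. If $\varepsilon_0=0$, then $c_1(y)=\kappa y$. If $\varepsilon_0>0$, then $c_1=0$ by the choice of $\alpha$.

\subsubsection{A query is dominated by one quadratic form}
Let $F_k(y)$ be the symmetric $k$-tensor of orthonormal Hermite coefficients of $f(\cdot,y)$. Thus $\E_0\{f\,h_k(\langle x,b\rangle)\mid y\}=\langle F_k(y),b^{\otimes k}\rangle$ and $\sum_{k\ge1}\E_0\|F_k\|_F^2\le\mathrm{Var}_0f$. Write $F_k[u]$ for the contraction of one index with $u$. Passing from $f$ to $\bar f$ multiplies $F_k$ by $(3/4)^{k/2}$, so
\begin{align}\label{W}
u^\top W_fu=\sum_{k\ge1}k(3/4)^k\,\E_0\|F_k[u]\|_F^2,\qquad\Tr W_f\le2\,\mathrm{Var}_0f .
\end{align}
Contracting $k-2$ indices with $b$, define the symmetric matrix
\[
B=\sum_{k\ge2}\E_0\,c_k(y)\,F_k(y)[b^{\otimes(k-2)}].
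\]
By Parseval's identity,
\[
\E_bf-\E_0f=\mathbf 1\{\varepsilon_0=0\}\langle u_f,b\rangle+b^\top Bb .
\]
For every $u$, the Cauchy--Schwarz inequality and \eqref{W} give
\[
\|Bu\|_2\le\sum_{k\ge2}\E_0|c_k|\,\|F_k[u]\|_F\le\chi\,(u^\top W_fu)^{1/2}.
\]
Thus $B^2\preceq\chi^2\hat W_f$. The square root is operator monotone, so $\pm B\preceq\chi\hat W_f^{1/2}$. Put $s_f^2=\mathrm{Var}_0f+1/n_0$. By \eqref{mc} and \eqref{W}, $\|\hat W_f^{1/2}\|_F^2=\Tr\hat W_f\le2s_f^2$. Now \eqref{flag} yields
\begin{align}\label{dom}
|\E_bf-\E_0f|\le\mathbf 1\{\varepsilon_0=0\}|\langle u_f,b\rangle|+\chi s_f\sqrt{2\log(ed)}\,\|b\|_{\mc V}^2 .
\end{align}

\subsubsection{Invalid answers}
Put $p=\E_bf$, $p'=\E_0f$ and $\Delta=|p-p'|$. If $\hat p_f$ is invalid, then \eqref{mc} gives $2\Delta\ge\max\{1/n_0,\sqrt{p(1-p)/n_0}\}$. Therefore
\[
s_f^2\le p'(1-p')+1/n_0\le p(1-p)+\Delta+1/n_0\le10\,n_0\Delta^2 .
\]
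If the last term of \eqref{dom} is at least $\Delta/2$, we obtain $\|b\|_{\mc V}^{-2}\le\chi\sqrt{80\,n_0\log(ed)}$. Otherwise $\varepsilon_0=0$ and $|\langle u_f,b\rangle|\ge\Delta/2$, so that $|\langle\hat u_f,b\rangle|\ge\Delta/4$. Since $\E_0c_1^2\le1$, we have $\|u_f\|_2\le s_f$ and $\|\hat u_f\|_2\le2s_f$. The line spanned by $\hat u_f$ then gives
\[
\|b\|_{\mc V}^{-2}\le64s_f^2/\Delta^2\le640\,n_0=640\sqrt{n_1}.
\]
This completes the proof.\qed

\subsection{Proofs of the remaining propositions}

\begin{proof}[Proof of Proposition \ref{p:solid}]
Let $\mc V'$ be the enlarged dictionary. Let $b\in T^\eta$ and $\beta\in T$ with $\langle b,\beta\rangle\ge\eta$, and put $v_l=\min(|b_l|,|\beta_l|)$. Then $\eta\le\sum_lv_l\max(|b_l|,|\beta_l|)\le\sqrt2\|v\|_2$. For every sign vector $\zeta$, the vector $\zeta v=(\zeta_lv_l)_l$ belongs to $T$ and has norm at least $\eta/2$. Hence
\[
\|\zeta v\|_{\mc V}\ge\|v\|_2/\sqrt D\ge\eta/\sqrt{2D}.
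\]
Let $U_j$ be the diagonal part of $P_j$, so that $\|U_j\|_F\le\sqrt{m_j}$. The function $\zeta\mapsto\|P_j(\zeta v)\|_2$ is convex and $\|b\|_\infty$-Lipschitz. For random signs, its mean is at most $(b^\top U_jb)^{1/2}$. A convex $1$-Lipschitz function of independent signs exceeds its mean by $u$ with probability at most $\exp(-u^2/8)$ \cite[Theorem 6.10]{BLM}. So there is a $\zeta$ such that, for all $j$,
\[
\|P_j(\zeta v)\|_2\le(b^\top U_jb)^{1/2}+\sqrt{8\log(2q)}\,\|b\|_\infty .
\]
By \eqref{flag} and $\|b\|_\infty\le\|b\|_{\mc V'}$, this gives $\|\zeta v\|_{\mc V}\le C\sqrt{\log(2qd)}\,\|b\|_{\mc V'}$. Combining the two bounds on $\|\zeta v\|_{\mc V}$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:approx}]
Let $b$ be a unit vector. Either $\langle b,\beta\rangle<\eta$, or $b\in T^\eta$ and $\langle b,\beta\rangle\le1\le\sqrt D\|b\|_{\mc V}$. In both cases $\langle b,\beta\rangle\le\eta+\sqrt D\|b\|_{\mc V}$. The right-hand side is the support function of the compact convex set $\{v+\Phi\theta:\|v\|_2\le\eta,\ \|\theta\|_{2,1}\le\sqrt D\}$. So $\beta=v+\Phi\theta^\circ$ belongs to this set, and $\|\Phi\theta^\circ\|_2\le1+\eta\le2$.
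\end{proof}

\begin{proof}[Proof of Proposition \ref{p:unif}]
By symmetrization and contraction \cite[Lemma 11.4 and Theorem 11.6]{BLM},
\[
\E\sup_{\theta\in\Theta}|\tilde{\mc R}_n(\theta)-\E\tilde{\mc R}_n(\theta)|\le4\lambda_o\sqrt D\ \E\max_j\Big\|\frac1n\sum_{i=1}^n\zeta_i\tilde z_{ij}\Big\|_2 .
\]
Apply \eqref{bern} with $B=n^{-3/4}$ and $v^2=K^2\sqrt{m_q}/n$, take the union bound over $j$, and integrate. The last expectation is at most $CK\Lambda m_q^{1/4}n^{-1/2}$. By \eqref{bias}, for $\theta\in\Theta$,
\[
|\E\tilde{\mc R}_n(\theta)-\mc R(\Phi\theta)|\le\lambda_o\E|\langle e,\theta\rangle|\le\lambda_oK^3\sqrt D\,m_q^{1/4}n^{-1/2}.
\]
Since $m_q\le D^2$ and $\Lambda\le L$, both errors are at most $C(K,\lambda_o)\rho$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:curv}]
Put $u=\langle x,v\rangle$. Since $\E\,\ell'(\xi)x=0$, the difference of the risks is the mean of $\ell(\xi-u)-\ell(\xi)+\ell'(\xi)u$. This variable lies in $[0,u^2/2]$, which gives the upper bound. It equals $u^2/2$ unless $\max(|\xi|,|u|)>\lambda_o/2$. That event has probability at most $2(\sigma+3K)/\lambda_o\le\lambda_\Sigma^4/(4K^4)$. By the Cauchy--Schwarz inequality, it contributes at most $\lambda_\Sigma^2\|v\|_2^2/2$ to $\E u^2\ge\lambda_\Sigma^2\|v\|_2^2$. This gives the lower bound.
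\end{proof}

\begin{proof}[Proof of Proposition \ref{p:ex}]
The single subspace $\R^d$ detects every unit vector at level $\sqrt d$. In (i), each $b\in T^\eta$ has squared norm at least $\eta^2/k$ on some group, so the groups detect $T^\eta$ at level $k\sqrt g/\eta^2$. This proves the upper bounds.

For the lower bounds, let $b,b'$ be i.i.d.\ random unit vectors in $T$, and let $q$ subspaces detect $T^\eta$ at level $D$. For some $j$, the set $\mc E=\{b:\|P_jb\|_2^2\ge\sqrt{m_j}/D\}$ has probability at least $1/q$. With $p=2\log(eq)$,
\[
\frac1D\le\|\E(bb^\top\mid b\in\mc E)\|_F=\{\E(\langle b,b'\rangle^2\mid b,b'\in\mc E)\}^{1/2}\le q^{2/p}\|\langle b,b'\rangle\|_{L_p}\le3\|\langle b,b'\rangle\|_{L_p}.
\]

In (i), form $k$ disjoint batches of $\lfloor d/(gk)\rfloor$ groups. Choose one group uniformly from each batch, and give its coordinates independent uniform values $\pm(kg)^{-1/2}$. The number $H$ of groups shared by $b$ and $b'$ is binomial with mean at most $2k^2g/d$. Hence $\|H\|_{L_{p/2}}\le C(k^2g/d+p)$. By Khintchine's inequality,
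\[
\|\langle b,b'\rangle\|_{L_p}\le\frac{(pg\|H\|_{L_{p/2}})^{1/2}}{kg}\le Cp\Big(\frac1{\sqrt d}+\frac1{k\sqrt g}\Big).
\]
In (ii), take $b=uv^\top$, where $u$ and $v$ are independent normalized random sign vectors. Khintchine's inequality gives $\|\langle b,b'\rangle\|_{L_p}\le p/\sqrt{d_1d_2}$.
\end{proof}

\end{document}
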